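# When Is a Least-Squares PC Layer a Preconditioner? A Sharp Threshold on the Fitting Weight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preconditioning (PC) layer applies an odd polynomial to the singular values of a weight matrix. The polynomial is an unconstrained least-squares fit to a target function, with weight $x^\alpha$, $\alpha>-1$. If the fit has a positive root in the fitting interval, the layer makes some full-rank matrices singular. We show that this is excluded for all degrees and all positive, nondecreasing, concave targets **if and only if $\alpha\le2$**. In this range the fit stays within constant factors of the target, down to the smallest scale that its degree can resolve. The constants depend on neither the degree nor the target. For $\alpha>2$, the fit of every clipped linear target has such a root for a positive proportion of all degrees. For $0\le\alpha<2$ we also find the exact order of the relative error for clipped targets.

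## 1 INTRODUCTION

The PC layer of Fang et al. (2021) replaces a normalized weight matrix $W$ by $g(W)=p(WW^T)W$. Each singular value $\sigma$ becomes $|g(\sigma)|$, where $g(x)=xp(x^2)$. The layer was introduced for GANs and has since been used to pre-train language models (Wang et al., 2026). In both works, $g$ is a weighted least-squares fit to the clipped target $\mathrm{PL}_b(x)=\min(x/b,1)$. Fang et al. call this procedure POLY-FITTING and leave the target, the degree and the weight exponent $\alpha$ to the user.

A small least-squares error does not make $g$ a preconditioner. Condition numbers depend on *relative* errors. These are hardest to control near $x=0$, where the target vanishes and the troublesome singular values lie. Any single polynomial can be checked numerically, but this gives no guarantee for the procedure. We therefore ask:

*For which weights does POLY-FITTING always return a rank-preserving layer, and how much of the target's conditioning does that layer deliver?*

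Our contributions are as follows.

- For $-1<\alpha\le2$, we prove two-sided pointwise bounds on the fit, uniformly over degrees and concave targets (Theorem 1).
- For $\alpha>2$, we show that the layer can destroy rank, for every cutoff inside the fitting interval (Theorem 2).
- For $0\le\alpha<2$, we show that the relative error at degree $2k+1$ has order $(kb)^{\alpha/2-1}$ (Theorem 3).

## 2 RELATED WORKS

We discuss three groups of works: polynomial preconditioners, positive partial sums, and divergence of radial expansions.

**Polynomial preconditioners.** Johnson et al. (1983) fit $\lambda p(\lambda)$ to the constant $1$. They prove positivity for a range of Jacobi weights that includes the uniform weight. Fang et al. (2021, Appendix B) review this theorem, but it covers neither odd polynomials nor clipped targets. Odd minimax fits of a constant, on intervals away from zero, are studied by Eremenko & Yuditskii (2007) and Amsel et al. (2025). Positivity can also be imposed by construction (Campos Pinto et al., 2019). In contrast, we analyze the unconstrained fit on an interval that reaches zero.

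**Positive partial sums.** Koschmieder (1932) proved that the sine series of a positive concave function has positive partial sums. We borrow his strategy of passing from a Green's function to its potentials. For the constant target, positivity of our fit follows from the inequality of Askey & Gasper (1976) by Abel summation. We also use Makai's (1952) comparison of consecutive arches and Sonin's energy method. These tools need an additional step when $1<\alpha\le2$, because the partial sums of our Green's function then take negative values.

**Divergence of radial expansions.** A singularity on a sphere can make a Fourier expansion diverge at the center (Pinsky, 1994). Theorem 2 is an instance of this phenomenon, and its proof uses standard asymptotics. Our main contribution is the converse: there is no other obstruction, at any degree, even at the critical exponent.

| Work | Approximants | Targets | Conclusion |
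|---|---|---|---|
| Koschmieder (1932) | sine polynomials | concave | positivity |
| Askey & Gasper (1976), as a consequence | $xp(x^2)$ | constant | positivity |
| Johnson et al. (1983) | $\lambda p(\lambda)$ | constant | positivity for certain weights |
| This paper | $xp(x^2)$ | concave, nondecreasing | two-sided bounds, exact range of $\alpha$ |

Table 1: Positivity results for unconstrained least-squares fits.

## 3 POLYNOMIAL FITTING: THEOREMS AND DISCUSSION

The PC layer is fitted on $[0,1.1]$. We rescale this interval to $[0,1]$, which does not change $\alpha$. Let $\mathcal O_k=\{xp(x^2):\deg p\le k\}$. For $\alpha>-1$, the fit of a target $f$ is

$$g=\arg\min_{q\in\mathcal O_k}\int_0^1|q(x)-f(x)|^2x^\alpha\,dx. \tag{1}$$

**Assumption 3.1** *(Concave target) The function $f:(0,1]\to(0,\infty)$ is nondecreasing and concave.*

This covers $\mathrm{PL}_b$ for $0\le b\le1$, where $\mathrm{PL}_0\equiv1$. Define

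$$\epsilon=\frac1{k+1},\qquad f_k(x)=\begin{cases}f(\epsilon)\,x/\epsilon,&x\le\epsilon,\\ f(x),&x\ge\epsilon.\end{cases}$$

For $f=\mathrm{PL}_b$ we have $f_k=\mathrm{PL}_{\max(b,\epsilon)}$.

**Theorem 1** *Suppose $-1<\alpha\le2$. There are constants $c_\alpha,C_\alpha>0$ such that, for every $k\ge0$ and every $f$ satisfying Assumption 3.1,*

$$c_\alpha f_k(x)\le g(x)\le C_\alpha f_k(x),\qquad 0<x\le1.$$

Applying the theorem to each singular value gives the following.

**Corollary 1** *In the setting of Theorem 1, let $W$ have full rank and $\|W\|_2\le1$. Then $p(WW^T)$ is positive definite, and $\kappa(g(W))$ is within a factor $C_\alpha/c_\alpha$ of $\kappa(f_k(W))$. In particular, if $f=\mathrm{PL}_b$ and $\|W\|_2=1$, then*

$$\kappa(g(W))\le\frac{C_\alpha}{c_\alpha}\max\Big\{1,\ b\,\kappa(W),\ \frac{\kappa(W)}{k+1}\Big\}.$$

**Theorem 2** *Fix $\alpha>-1$ and $f=\mathrm{PL}_b$ with $0<b<1$. As $k\to\infty$,*

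$$b\,g'(0)=1-\frac{(kb)^{\alpha/2-1}(1-b^2)^{3/4}}{2\sqrt\pi\,\Gamma(\frac{\alpha+3}2)}\Big[\cos\Big(\big(2k+\tfrac{\alpha+5}2\big)\arcsin b-\tfrac{\alpha\pi}4\Big)+O(1/k)\Big]. \tag{2}$$

*If $\alpha>2$, then $g$ has a root $x_0\in(0,1)$ for a set of $k$ of positive lower density. For these $k$, the layer maps $\mathrm{diag}(1,x_0)$ to a singular matrix.*

**Theorem 3** *Suppose $0\le\alpha<2$, $f=\mathrm{PL}_b$, $b\le1$ and $kb\ge1$. Then*

$$\sup_{0<x\le1}|g(x)/f(x)-1|\le C'_\alpha\,(kb)^{\alpha/2-1}.$$

The truncation at scale $\epsilon$ in Theorem 1 is forced by the degree.

**Claim 3.1** *If $f$ satisfies Assumption 3.1, $q\in\mathcal O_k$ and $|q|\le f$ on $[\epsilon,1]$, then $|q|\le e^2f_k$ on $(0,1]$.*

**Proof of Claim 3.1:** The case $k=0$ is immediate. Write $q=xp(x^2)$. Since $f(x)/x$ is nonincreasing, $|p|\le f(\epsilon)/\epsilon$ on $[\epsilon^2,1]$. By the extremal property of the Chebyshev polynomial $T_k$, this bound extends to $[0,\epsilon^2]$ at the cost of a factor

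$$T_k\Big(\frac{1+\epsilon^2}{1-\epsilon^2}\Big)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^k=(1+2/k)^k\le e^2.\qquad\square$$

**Remark 1:** Thus, for $\alpha\le2$, the polynomial $g/C_\alpha$ is within a constant factor of the pointwise supremum of all $q\in\mathcal O_k$ with $|q|\le f$. By Eq. (2), the exponent in Theorem 3 cannot be improved. Among the weights with $\alpha\ge0$, the uniform weight therefore has the best rate.

**Remark 2:** Oddness matters. Suppose we fit $\mathrm{PL}_b$ by $\lambda p(\lambda)$, the class used for symmetric matrices. Section 6.1 shows that positivity then fails for infinitely many degrees whenever $\alpha>-1/2$. So the theorem of Johnson et al. does not extend to clipped targets, even for the uniform weight.

**Scope of the results.** We study the continuous objective (1), which implementations approximate on a grid. We do not optimize the constants, and we make no claim about training dynamics. For $\alpha$ just above $2$, the amplitude in Eq. (2) grows slowly, so the first failure may occur at a very high degree.

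## 4 BASICS: JACOBI EXPANSIONS AND POTENTIALS

In this section we rewrite the fit as a Jacobi partial sum and list the published facts that we need. We then reduce bounds for the fit to bounds for a single power function. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$.

### 4.1 Jacobi polynomials

Let

$$t=x^2,\qquad \beta=\frac{\alpha+1}2>0,\qquad dm=t^\beta dt.$$

Let $S_k$ be the orthogonal projection of $L^2([0,1],m)$ onto polynomials of degree at most $k$, extended to $L^1(m)$ by the same formula. The fit of $\mathrm{PL}_b$ is

$$g(x)=x\,(S_kh_b)(x^2),\qquad h_b(t)=\min(1/b,\ t^{-1/2}). \tag{3}$$

The threshold $\alpha=2$ corresponds to $\beta=3/2$.

Write $P_j^{a,a'}(t)$ for the Jacobi polynomial $P_j^{(a,a')}(1-2t)$, and $(a)_j$ for the rising factorial. Set $P_j=P_j^{\beta,0}$ and $R_j=P_j/P_j(0)$. Facts (J1)–(J4) follow from Chapter IV and Theorem 7.32.2 of Szegő (1975).

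**(J1)** We have $\int P_iP_j\,dm=\delta_{ij}/(2j+\beta+1)$, $P_j(0)=(\beta+1)_j/j!$ and $P_j(1)=(-1)^j$. Moreover $\mathcal LP_j=-\lambda_jP_j$, where

$$\mathcal LF=t^{-\beta}\big(t^{\beta+1}(1-t)F'\big)',\qquad\lambda_j=j(j+\beta+1).$$

In particular $R_j'(0)=-\lambda_j/(\beta+1)$. All zeros of $P_j^{a,a'}$ are simple and lie in $(0,1)$.

**(J2)** Rodrigues' formula gives

$$\big(t^{a+1}(1-t)^{a'+1}P_{j-1}^{a+1,a'+1}\big)'=j\,t^a(1-t)^{a'}P_j^{a,a'}.$$

For an integer $a'\ge0$ and $z>0$, it also gives

$$\int_0^1t^{z-1}(1-t)^{a'}P_j^{a,a'}\,dt=\frac{(j+a')!}{j!}\,\frac{(a+1-z)_j}{(z)_{j+a'+1}}. \tag{4}$$

**(J3)** For fixed $a,a'\ge0$ and all $j\ge1$,

$$|P_j^{a,a'}(t)|\lesssim j^{-1/2}(t+j^{-2})^{-a/2-1/4}(1-t+j^{-2})^{-a'/2-1/4}.$$

**(J4)** We have $S_kF(0)=\frac{(\beta+1)_{k+1}}{k!}\int FP_k^{\beta+1,0}dm$ and $S_kF(1)=\int FK_k\,dm$, where

$$K_k=\sum_{j\le k}(-1)^j(2j+\beta+1)P_j=(-1)^k(k+\beta+1)P_k^{\beta,1}=(-1)^kt^{-\beta}\big(t^{\beta+1}P_k^{\beta+1,0}\big)'.$$

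**(J5)** (Askey & Gasper, 1976) For every $n$, $F_n:=\sum_{j\le n}P_j\ge0$ on $[0,1]$.

We also use one elementary observation.

**(Z)** Let $V=\prod_i(1-t/t_i)$ with $0<t_1\le t_2\le\cdots$. Then $-V'(0)=\sum_i1/t_i$. On $[0,t_1]$, the function $V$ is nonnegative, decreasing and convex, so $V(t)\ge1+V'(0)t$ there.

### 4.2 Fitting a power

For $0<s<\beta+1$, let $G_s(t)=t^{-s}$ and $A_j=(s)_j/(\beta+1-s)_j$. Eq. (4) gives

$$S_kG_s=\sum_{j\le k}(A_j+A_{j+1})P_j,\qquad S_kG_s(1)=1+(-1)^kA_{k+1}. \tag{5}$$

**Claim 4.1** *If $F$ is Lipschitz or $F=G_s$, then $S_k(tF')=t(S_kF)'+(F-S_kF)(1)\,K_k$. In particular,*

$$(t^sS_kG_s)'=(-1)^kA_{k+1}\,t^{s-1}K_k. \tag{6}$$

**Proof of Claim 4.1:** Let $\Delta=F-S_kF$ and $\deg q\le k$. Integration by parts and orthogonality give

$$\int t\Delta'q\,dm=\Delta(1)q(1)-\int\Delta\cdot\big(tq'+(\beta+1)q\big)\,dm=\Delta(1)q(1).$$

Thus $S_k(t\Delta')=\Delta(1)K_k$. Eq. (6) follows from $tG_s'=-sG_s$ and Eq. (5). $\square$

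### 4.3 From powers to potentials

Let $\zeta$ have density $\frac\beta\pi(1-|\zeta|^2)^{\beta-1}$ on the complex unit disc, and set

$$Z_{t,u}=1-\big|\sqrt{(1-t)(1-u)}+\sqrt{tu}\,\zeta\big|^2.$$

The product formula of Koornwinder (1974) states that $R_j(t)R_j(u)=\mathbb E\,R_j(Z_{t,u})$. Write $t,u,Z_{t,u}$ as $\sin^2\theta,\sin^2\theta',\sin^2\theta''$, with angles in $[0,\pi/2]$. The triangle inequality gives $|\theta''-\theta|\le\theta'$. Hence

$$\big|\sqrt{Z_{t,u}}-\sqrt t\big|\le\sqrt u. \tag{7}$$

For a finite measure $\mu$ on $[0,1]$ and $F\in L^1(m)$, define

$$\hat\mu(j)=\int R_j\,d\mu,\qquad (F*\mu)(t)=\int\mathbb E\,F(Z_{t,u})\,d\mu(u).$$

We identify $F$ with the measure $F\,dm$. This is the Jacobi convolution of Gasper (1971). It preserves $L^1(m)$ and nonnegativity, and $\widehat{F*\mu}=\hat F\hat\mu$. Coefficients determine a measure, so the convolution is commutative and associative.

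We call $h$ an **$s$-potential** if $h=G_s*\mu$ for a finite measure $\mu\ge0$.

**Claim 4.2** *Let $T$ be a linear combination of $S_0,\dots,S_k$ such that*

$$(\sqrt t+\epsilon)^{-2s}\lesssim TG_s(t)\lesssim t^{-s}. \tag{8}$$

*If $h$ is an $s$-potential that is continuous and nonincreasing on $(0,1]$, then*

$$h\big(\min\{1,(\sqrt t+\epsilon)^2\}\big)\lesssim Th(t)\lesssim h(t).$$

**Proof of Claim 4.2:** By continuity it suffices to argue almost everywhere. Comparing coefficients gives $Th=(TG_s)*\mu$, and the upper bound follows.

Let $\chi$ be the indicator of $[0,\epsilon^2]$, normalized so that $\int\chi\,dm=1$. We claim that $G_s*\chi\lesssim(\sqrt t+\epsilon)^{-2s}$. For $\sqrt t\ge2\epsilon$ this follows from Eq. (7). For $\sqrt t\le2\epsilon$, only the values of $G_s$ on $[0,9\epsilon^2]$ enter, so

$$G_s*\chi\le\|G_s\mathbf 1_{[0,9\epsilon^2]}\|_{L^1(m)}\|\chi\|_\infty\lesssim\epsilon^{-2s}.$$

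Therefore $Th\gtrsim G_s*\chi*\mu=h*\chi$. Eq. (7) and the monotonicity of $h$ give the lower bound. $\square$

## 5 POSITIVITY: PROOF OF THEOREM 1

We state two lemmas, one for each range of $\beta$, and deduce the theorem. Their proofs follow in Sections 5.1 and 5.2. Throughout, $0\le b\le1$.

**Lemma 1** *Suppose $0<\beta<1$. Let $s$ be the midpoint of the interval $\big(\max(\beta,\frac12),\frac{\beta+1}2\big)$. Then:*

*(a) $h_b$ is an $s$-potential.*

*(b) $T=S_k$ satisfies Eq. (8).*

For $\beta\ge1$ we use $s=\beta$. If $\beta>1$, Eq. (5) shows that $S_kG_\beta(1)<0$ for odd $k$. We therefore average two consecutive partial sums, and pay for the difference with a constant split off from $h_b$. For $k\ge1$, define

$$\omega_k=\frac{k+\beta}{2k+\beta+1},\qquad\tilde S_k=(1-\omega_k)S_k+\omega_kS_{k-1},\qquad c_0=1-\frac1{2\beta}.$$

**Lemma 2** *Suppose $1\le\beta\le3/2$ and $k\ge1$. Then:*

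*(a) $h_b-c_0$ is a $\beta$-potential.*

*(b) $T=\tilde S_k$ satisfies Eq. (8) with $s=\beta$.*

*(c) $-\frac12\le S_kh_b-\tilde S_kh_b\le\frac8{15}$ on $[0,1]$.*

**Proof of Theorem 1:** We first show that

$$h_{\max(b,\epsilon)}\lesssim S_kh_b\lesssim h_b. \tag{9}$$

For $k=0$ this holds because $1\le S_0h_b\le2$. For $k\ge1$, note that

$$h_b\big(\min\{1,(\sqrt t+\epsilon)^2\}\big)\ge\tfrac12h_{\max(b,\epsilon)}(t).$$

If $\beta<1$, Eq. (9) now follows from Lemma 1 and Claim 4.2. If $1\le\beta\le3/2$, write

$$S_kh_b=\tilde S_k(h_b-c_0)+\big[c_0+S_kh_b-\tilde S_kh_b\big].$$

Since $\frac12\le c_0\le\frac23$, Lemma 2(c) puts the bracket in $[0,2]$. Since $h_b\ge1$, we have $h_b/3\le h_b-c_0\le h_b$. Applying Claim 4.2 to the first term proves Eq. (9).

A target satisfying Assumption 3.1 is a mixture $f=\int\mathrm{PL}_b\,d\nu(b)$ with $\nu\ge0$ finite. Explicitly, $\nu$ has mass $f(0+)$ at $0$, mass $f'(1-)$ at $1$, and equals $-b\,df'(b)$ on $(0,1)$. Both $g$ and $f_k$ are linear in $f$. Hence Eqs. (3) and (9) give $f_k\lesssim g\lesssim f$. Claim 3.1 improves the upper bound to $g\lesssim f_k$. $\square$

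### 5.1 Proof of Lemma 1

Let $\rho=(\beta+1)/2$ and $\delta=\rho-s>0$. Then $\rho+\delta=\beta+1-s\in(0,1)$.

**Part (a).** By Eq. (4), $1/\hat G_s(j)=\phi(\lambda_j)$, where $\phi(\lambda)$ is a positive multiple of $\Phi(\sqrt{\lambda+\rho^2})$ and

$$\Phi(y)=\frac{\Gamma(y+\rho)\,\Gamma(y+1+\delta)}{\Gamma(y+1-\rho)\,\Gamma(y-\delta)}.$$

The function $\Phi$ is holomorphic near the closed right half-plane, real on $[0,\infty)$, and positive on $(\delta,\infty)$. For $\xi\ge0$, the reflection formula gives

$$\operatorname{Im}\Phi(i\xi)=\frac{|\Gamma(\rho+i\xi)\Gamma(1+\delta+i\xi)|^2}{2\pi^2}\,\sin\big(\pi(\rho+\delta)\big)\sinh(2\pi\xi)\ge0.$$

Stirling's formula gives $|\Phi(y)|=O(|y|^{2(\rho+\delta)})$, with exponent below $2$. By the Phragmén–Lindelöf principle, $\operatorname{Im}\Phi\ge0$ in the first quadrant.

Thus $\phi$ is positive on $[0,\infty)$ and has nonnegative imaginary part in the upper half-plane. Such a function is a Bernstein function. Consequently, for $\tau>0$, $e^{-\tau\phi(\lambda)}$ is a sub-probability mixture of the functions $e^{-u\lambda}$, $u\ge0$ (Schilling et al., 2012, Theorems 6.2 and 5.2).

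The Jacobi heat kernel is positive (Karlin & McGregor, 1960), so $(e^{-u\lambda_j})_j$ is the coefficient sequence of a probability measure. We obtain sub-probability measures $q_\tau$ with $\hat q_\tau(j)=e^{-\tau\phi(\lambda_j)}$. Comparing coefficients,

$$G_s-G_s*q_\tau=\int_0^\tau q_u\,du\ge0.$$

Now $h_b=\Psi(G_s)$ with $\Psi(y)=\min(1/b,\,y^{1/(2s)})$. Since $s>1/2$, the function $\Psi$ is concave and nondecreasing, and $\Psi(0)=0$. Jensen's inequality gives

$$h_b*q_\tau\le\Psi(G_s*q_\tau)\le h_b.$$

The measures $(h_b-h_b*q_\tau)/\tau$ are therefore nonnegative. As $\tau\to0$, their coefficients tend to $\phi(\lambda_j)\hat h_b(j)$. In particular their masses are bounded. Any weak limit $\mu$ satisfies $\hat h_b=\hat G_s\hat\mu$.

**Part (b), lower bound.** We have $A_j\asymp(j+1)^{-2\delta}$ and $A_j-A_{j+1}=2\delta A_j/(j+\beta+1-s)$. So the coefficients $a_j=A_j+A_{j+1}$ satisfy $a_j-a_{j+1}\asymp(j+1)^{-2\delta-1}$.

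Let $n$ be the largest index $i\le k$ with $\lambda_it\le1/2$. Then $n+1\gtrsim(\sqrt t+\epsilon)^{-1}$. By (Z), $R_j(t)\ge1/2$ for $j\le n$. Thus $F_i(t)\gtrsim(i+1)^{\beta+1}$ for $i\le n$. Abel summation and (J5) give

$$S_kG_s(t)\ge\sum_{i\le n}(a_i-a_{i+1})F_i(t)\gtrsim(n+1)^{\beta+1-2\delta}=(n+1)^{2s}.$$

**Part (b), upper bound.** We may assume $k\ge2$. By Eq. (6) and (J4), it suffices to show that

$$\Big|\int_0^tu^{s-1}P_k^{\beta,1}(u)\,du\Big|\lesssim k^{2\delta-1}. \tag{10}$$

By (J3), the range $u\le k^{-2}$ contributes $O(k^{\beta-2s})=O(k^{2\delta-1})$. The range $u\ge1-k^{-2}$ contributes $O(k^{-1})$.

In between, (J2) writes the integrand as $\psi w'$, where

$$\psi=\frac{u^{s-1-\beta}}{1-u},\qquad w=\frac1k\,u^{\beta+1}(1-u)^2P_{k-1}^{\beta+1,2}.$$

Here $|\psi w|\lesssim k^{-3/2}u^{-\delta-1/4}(1-u)^{-1/4}$ and $|\psi'|\lesssim\psi/(u(1-u))$. Integrate by parts over any subinterval of $[k^{-2},1-k^{-2}]$. The boundary terms and the remaining integral are both $O(k^{2\delta-1})$. This proves Eq. (10). $\square$

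### 5.2 Proof of Lemma 2

**Part (a).** Eq. (4) gives $\hat G_\beta(j)=\beta/(\lambda_j+\beta)$. Let $\mu=\beta^{-1}(\beta-\mathcal L)(h_b-c_0)$, understood as a measure. Integrating by parts against $R_j$ produces no terms at $0$ or $1$, so $h_b-c_0=G_\beta*\mu$. It remains to check the sign of $\beta\mu$.

- On $t<b^2$, its density with respect to $m$ is $\beta/b-\beta+\frac12>0$.
- On $t>b^2$, its density is $\frac12(\beta-\frac12)(t^{-3/2}+t^{-1/2}-2)\ge0$, which is $m$-integrable.
- If $0<b<1$, it has a positive atom at $b^2$, where $h_b'$ jumps down.

**Part (b).** Here $A_j=(\beta)_j/j!$, and $\omega_k$ satisfies $(1-\omega_k)A_{k+1}=\omega_kA_k$. Combining Eq. (6) for $k$ and $k-1$ gives

$$t^\beta\tilde S_kG_\beta(t)=(k+\beta)A_kP_k(0)\,I(t),\qquad I(t)=\int_0^tu^{\beta-1}R_k(u)\,du.$$

The prefactor is $\asymp k^{2\beta}$. So it suffices to prove

$$\min(t,k^{-2})^\beta\lesssim I(t)\lesssim k^{-2\beta}. \tag{11}$$

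Substitute $u=\sin^2\theta$. The integrand becomes $2\sin^{\beta-3/2}\theta\,\cos^{1/2}\theta\;Y(\theta)$, where $Y=\sin^{\beta+1/2}\theta\,\cos^{1/2}\theta\,R_k(\sin^2\theta)$ solves

$$Y''+QY=0,\qquad Q=(2k+\beta+1)^2-\frac{\beta^2-1/4}{\sin^2\theta}+\frac1{4\cos^2\theta}.$$

The function $Q$ is strictly increasing. The factor in front of $Y$ is nonincreasing because $\beta\le3/2$.

Consider an interior zero $\theta_0$ of $Y$, and let $y_\pm(r)=|Y(\theta_0\pm r)|$ on the two adjacent arches. These functions have the same initial data, and

$$(y_+'y_--y_+y_-')'=-\big(Q(\theta_0+r)-Q(\theta_0-r)\big)y_+y_-<0.$$

So $y_+/y_-$ decreases from $1$. Since $Y$ vanishes at both ends of every arch, the reflected right arch lies strictly inside the left one. Hence the absolute integrals $B_1,B_2,\dots$ of our integrand over successive arches strictly decrease. If $t_1$ is the first zero of $R_k$, then

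$$I\le B_1\ \text{ on }[0,1],\qquad I\ge B_1-B_2>0\ \text{ on }[t_1,1].$$

The Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1) states that $R_k(z^2/4k^2)\to\Gamma(\beta+1)(z/2)^{-\beta}J_\beta(z)$ locally uniformly on $\mathbb C$. Thus $k^{2\beta}B_1$ and $k^{2\beta}B_2$ converge to a common positive multiple of the first two arch areas of $z^{\beta-1}J_\beta(z)$. These areas strictly decrease, by the same comparison with $Y=\sqrt zJ_\beta$ and $Q=1-(\beta^2-\frac14)/z^2$. Therefore $B_1\asymp B_1-B_2\asymp k^{-2\beta}$.

Finally, (Z) gives $R_k\ge1/2$ on $[0,1/(2\lambda_k)]$. This supplies the lower bound on $[0,t_1]$ and proves Eq. (11).

**Part (c).** Define the normalized coefficient

$$D_\beta(b^2)=\int h_bP_k\,dm\Big/\int h_0P_k\,dm.$$

By Eq. (4),

$$S_kh_b-\tilde S_kh_b=M_k\,D_\beta(b^2)\,R_k,\qquad M_k=(k+\beta)\frac{(1/2)_k(\beta+1)_k}{(\beta+1/2)_{k+1}\,k!}.$$

The next three claims bound the three factors. They give $-\frac{15}{16}\le D_\beta R_k\le1$, and part (c) follows because $\frac8{15}\cdot\frac{15}{16}=\frac12$. $\square$

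**Claim 5.1** $0<M_k\le8/15$.

**Claim 5.2** $-1/\sqrt2\le R_k\le1$ *on* $[0,1]$.

**Claim 5.3** $-15/16\le D_\beta\le1$ *on* $[0,1]$.

### 5.3 Proofs of the claims on the last term

**Proof of Claim 5.1:** We have $M_1=\frac{(\beta+1)^2}{2(\beta+1)^2-1/2}\le\frac8{15}$. Put $n=k+\beta\ge k+1$. Then

$$\frac{M_{k+1}}{M_k}=\frac{(n+1)^2}{n(n+3/2)}\cdot\frac{k+1/2}{k+1}\le\frac{(n+1)^2(n-1/2)}{n^2(n+3/2)}=\frac{n^3+\frac32n^2-\frac12}{n^3+\frac32n^2}<1.\qquad\square$$

**Proof of Claim 5.2:** On $[0,t_1]$ we have $0\le R_k\le1$. Let $\Sigma=R_k^2+t(1-t)R_k'^2/\lambda_k$. By (J1),

$$\Sigma'=\big((2\beta+2)t-2\beta-1\big)R_k'^2/\lambda_k.$$

So the maximum of $\Sigma$ on $[t_1,1]$ is at an endpoint. We have $\Sigma(1)=P_k(0)^{-2}\le1/4$. By (Z), $t_1|R_k'(t_1)|\le1$ and $|R_k'(t_1)|\le\lambda_k/(\beta+1)$. Thus $\Sigma(t_1)\le1/(\beta+1)\le1/2$. $\square$

**Proof of Claim 5.3:** We first reduce to $\beta=3/2$. Integration by parts with (J2) shows that $D_\beta(v)$ is proportional to $\int_v^1t^{\beta-1/2}(1-t)P_{k-1}^{\beta+1,1}dt$. Eq. (4) and $D_\beta(0)=1$ then give

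$$\int_0^1v^{z-1}D_\beta(v)\,dv=\frac1z\cdot\frac{(3/2-z)_{k-1}}{(3/2)_{k-1}}\cdot\frac{(\beta+1/2)_{k+1}}{(z+\beta+1/2)_{k+1}}. \tag{12}$$

Divide this by the same expression at $\beta=3/2$. The quotient is a product, over $0\le i\le k$, of factors

$$\frac{1+z/a}{1+z/a'}=\frac{a'}a+\Big(1-\frac{a'}a\Big)\frac{a'}{a'+z},\qquad a'=\beta+\tfrac12+i\le a=2+i.$$

Each factor has the form $\mathbb E\,U^z$ for a random variable $U\in(0,1]$, and hence so does the product. By uniqueness of Mellin transforms, $D_\beta(v)=\mathbb E\,D_{3/2}(v/U)$, where $D_{3/2}$ is extended by zero beyond $1$. So it suffices to bound $D=D_{3/2}$.

Let $V(v)=(1-v)^3P_{k-1}^{1/2,3}(v)/P_{k-1}^{1/2,3}(0)$. By Eq. (4), the right side of Eq. (12) at $\beta=3/2$ is $1+z$ times the Mellin transform of $V$. Thus

$$D=V-vV'.$$

Let $v_1$ be the first zero of $V$. On $[0,v_1]$, (Z) gives $D\ge0$ and $D'=-vV''\le0$, so $0\le D\le1$. This settles $k=1$, where $v_1=1$.

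Suppose $k\ge2$, and let $y(x)=xV(x^2)$. By the quadratic transformation (Szegő, 1975, Theorem 4.1), $y$ is a multiple of $(1-x^2)^3P_{2k-1}^{(3,3)}(x)$. Hence

$$(1-x^2)y''+4xy'+\Lambda y=0,\qquad\Lambda=2k(2k+5)\ge36. \tag{13}$$

Eq. (13) gives $-V'(0)=(\Lambda+4)/6$. The triple zero at $1$ contributes $3$ to the sum in (Z), so $v_1>6/\Lambda$.

Differentiating Eq. (13), we find that $y'^2+(1-x^2)y''^2/(\Lambda+4)$ has derivative $-6xy''^2/(\Lambda+4)$. It equals $1$ at $0$, so it is at most $1$ on $[0,1]$. Moreover,

$$D(x^2)=\frac{3y}{2x}-\frac{y'}2=-\frac{3(1-x^2)}{2\Lambda x}\,y''-\Big(\frac12+\frac6\Lambda\Big)y'.$$

For $x^2\ge v_1$, the Cauchy–Schwarz inequality gives

$$D(x^2)^2\le\frac{9(\Lambda+4)}{4\Lambda^2x^2}+\Big(\frac12+\frac6\Lambda\Big)^2\le\frac5{12}+\frac49=\frac{31}{36}<\Big(\frac{15}{16}\Big)^2.\qquad\square$$

## 6 FAILURE AND RELATIVE ERROR: PROOFS OF THEOREMS 2 AND 3

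Both proofs use the same antiderivatives. For $k\ge4$ and $0\le i\le3$, let

$$w_i=\frac{(k-i)!}{k!}\,t^{\beta+1+i}(1-t)^iP_{k-i}^{\beta+1+i,\,i}.$$

By (J2) and (J3), for $i=1,2,3$,

$$w_i'=w_{i-1},\qquad w_i(1)=0,\qquad|w_i|\lesssim k^{-i-1/2}t^{(\beta+i)/2+1/4}. \tag{14}$$

If $\psi\in C^3[v,1]$ and $\psi(v)=0$, three integrations by parts give

$$\int_v^1\psi w_0\,dt=\psi'(v)w_2(v)-\psi''(v)w_3(v)-\int_v^1\psi'''w_3\,dt. \tag{15}$$

### 6.1 Proof of Theorem 2

Fix $v=\sin^2\theta$ with $0<\theta<\pi/2$. Let $h$ be continuous, constant on $[0,v]$, and $C^3$ on $[v,1]$. By (J4),

$$S_kh(0)-h(0)=\frac{(\beta+1)_{k+1}}{k!}\int_v^1\psi w_0\,dt,\qquad\psi=\frac{h-h(0)}t.$$

By Eqs. (14) and (15), the integral is $h'(v+)w_2(v)/v+O(k^{-7/2})$. Darboux's formula (Szegő, 1975, Theorem 8.21.8) states that

$$P_n^{a,a'}(\sin^2\theta)=\frac{\cos\big((2n+a+a'+1)\theta-(2a+1)\pi/4\big)}{\sqrt{\pi n}\,\sin^{a+1/2}\theta\,\cos^{a'+1/2}\theta}+O(n^{-3/2}).$$

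Applying it to $w_2$ yields

$$S_kh(0)-h(0)=\frac{h'(v+)\,v^{\beta/2+1/4}(1-v)^{3/4}}{\sqrt\pi\,\Gamma(\beta+1)}\,k^{\beta-3/2}\cos\Big((2k+\beta+2)\theta-\frac{(2\beta-1)\pi}4\Big)+O(k^{\beta-5/2}). \tag{16}$$

Taking $h=h_b$, $v=b^2$ and $h'(v+)=-1/(2b^3)$ proves Eq. (2).

Since $0<2\theta<\pi$, the cosine has Cesàro mean $0$ and mean square $1/2$ as $k$ varies. Its positive part therefore has lower mean at least $1/4$. So the cosine exceeds $1/8$ on a set of positive lower density. If $\alpha>2$, then $g'(0)<0$ for all large $k$ in this set.

On the other hand, $\int g\,x^{1+\alpha}dx=\int f\,x^{1+\alpha}dx>0$, so $g$ is positive somewhere. Hence $g$ has a root in $(0,1)$. $\square$

For Remark 2, fitting $\lambda p(\lambda)$ gives $p=S_kh$ with $h(\lambda)=\min(1/b,1/\lambda)$, $v=b$ and $\beta=\alpha+2$. When $\alpha>-1/2$, Eq. (16) shows in the same way that $p(0)<0$ for infinitely many $k$.

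### 6.2 Proof of Theorem 3

Here $1/2\le\beta<3/2$. By Theorem 1 we may assume $k\ge4$. Define

$$H_v(t)=\min(1,\sqrt{v/t}),\qquad\Delta(t,v)=H_v(t)-S_kH_v(t).$$

With $v=b^2\ge k^{-2}$, we must show that $|\Delta(t,v)|\lesssim(kb)^{\beta-3/2}H_v(t)$.

**The error at the endpoint.** Let $\eta(v)=\Delta(1,v)$ and $N(v)=\int_v^1\eta(u)\,du/u$. Integration by parts in (J4), followed by Fubini's theorem, gives

$$\eta(v)=(-1)^{k+1}\frac{\sqrt v}2\int_v^1u^{-3/2}w_0\,du,\qquad N(v)=(-1)^{k+1}\int_v^1\frac{1-\sqrt{v/u}}u\,w_0\,du.$$

Integrate the first expression by parts twice, and apply Eq. (15) to the second. For all $v\ge k^{-2}$, Eq. (14) gives

$$|\eta(v)|\lesssim k^{-3/2}v^{\beta/2-1/4},\qquad|N(v)|\lesssim k^{-5/2}v^{\beta/2-3/4}. \tag{17}$$

**Transport along rays.** The function $H_v(t)$ depends only on $r=t/v$. Claim 4.1 therefore gives $\frac d{du}\Delta(ru,u)=\eta(u)K_k(ru)/u$. Let $u_1=\min(1,1/r)$. Since $\Delta(\cdot,1)=0$, we obtain

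$$\Delta(t,v)=\eta(u_1)-\int_v^{u_1}\eta(u)K_k(ru)\,\frac{du}u. \tag{18}$$

**The case $r\le1/2$.** Here $H_v(t)=1$ and $u_1=1$. We use $(P_k^{\beta,1})'=-(k+\beta+2)P_{k-1}^{\beta+1,2}$. Since $\beta\ge1/2$, (J3) gives $|K_k|+|tK_k'|\lesssim k^{\beta+1}$ on $[0,1/2]$. Integrating Eq. (18) by parts, and using $\beta<3/2$,

$$|\Delta(t,v)|\lesssim k^{\beta+1}\Big(|N(v)|+\int_v^1|N(u)|\frac{du}u\Big)\lesssim(kb)^{\beta-3/2}.$$

**The case $r>1/2$.** Here $H_v(t)\asymp r^{-1/2}$ and $r^{-1/2}\ge b$. By (J3), $|K_k(t)|\lesssim k^{1/2}t^{-\beta/2-1/4}(1-t)^{-3/4}$. Eqs. (17) and (18) give

$$|\Delta(t,v)|\lesssim k^{-3/2}+\frac{r^{-\beta/2-1/4}}k\int_v^{u_1}\frac{du}{u^{3/2}(1-ru)^{3/4}}.$$

Splitting at $ru=1/2$ shows that the integral is $\lesssim v^{-1/2}+r^{1/2}\lesssim1/b$. Hence $|\Delta(t,v)|\lesssim H_v(t)/(kb)\le(kb)^{\beta-3/2}H_v(t)$. $\square$

## 7 CONCLUSION

The least-squares recipe behind the PC layer preserves rank for all degrees and all targets satisfying Assumption 3.1 exactly when $\alpha\le2$. In that range it also delivers, up to a constant factor, the conditioning that the target and the degree allow. We leave open the best constants in Theorem 1, and the corresponding threshold for weights with an extra factor $(1-x^2)^\gamma$.
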